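\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\N}{\mathbb{N}}
\newcommand{\REC}{\mathtt{REC}}
\newcommand{\cegis}{\mathtt{CEGIS}}
\newcommand{\mcegis}{\mathtt{MinCEGIS}}
\newcommand{\hcegis}{\mathtt{HCEGIS}}
\newcommand{\acegis}{\mathtt{ACEGIS}}
\newcommand{\chk}{\mathtt{CHECK}}
\newcommand{\mchk}{\mathtt{MINCHECK}}
\newcommand{\hchk}{\mathtt{HCHECK}}
\newcommand{\achk}{\mathtt{ACHECK}}
\newcommand{\ans}{\mathtt{ans}}
\newcommand{\K}{\mathcal{K}}

\title{Which Mistakes Are Good?\\ A Classification of Minimal Counterexamples in CEGIS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counterexample-guided inductive synthesis ($\cegis$) revises a candidate program using the errors reported by a verifier. Reporting the numerically least error is known to add no synthesis power. We investigate every decidable partial ordering of the examples, with a verifier that reports a minimal error whenever one exists, and we classify these orderings by power. One ordering is at most as powerful as another if and only if every computable infinite descending chain of the first contains one of the second. So minimal counterexamples add nothing exactly when there is no such chain. The alphabetical ordering of strings is strictly stronger than $\cegis$, and with largest counterexamples a single finite-memory engine synthesizes every recursive language. We also compare every ordering with history bounded counterexamples, and we settle a question of Jha and Seshia about counterexamples that exceed the positive examples seen so far.
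\end{abstract}

\section{Introduction}

Many program synthesizers alternate between a learner, which proposes a program, and a verifier, which returns an input on which that program is wrong. The verifier usually has many inputs to choose from. Jha and Seshia~\cite{JS14} asked whether some choices are \emph{good mistakes}, which enlarge the collection of program spaces on which synthesis succeeds. Their main theorem, $\mcegis=\cegis$, says that minimal counterexamples are not. They also found history bounded counterexamples ($\hcegis$) to be incomparable with arbitrary ones.

In this paper, we study two kinds of counterexamples.
\begin{itemize}
\item The first are minimal in a \emph{given ordering} $\prec$. The proof in~\cite{JS14} is for the ordering $0<1<2<\cdots$. That ordering is offered there as a stand-in for user-supplied ones, such as the lexicographic ordering of tuples and the alphabetical ordering of strings. We allow any decidable partial ordering, and write $\mcegis_\prec$ for the resulting power.
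\item The second depend on the \emph{history}. Besides history bounded counterexamples, we treat the least counterexample above all positive examples seen so far. Its power is posed as an open question in~\cite{JS14}.
\end{itemize}

Our results are as follows. Here a \emph{descent} is, in essence, a computable infinite descending chain.
\begin{enumerate}
\item $\mcegis_\prec\subseteq\mcegis_{\prec'}$ if and only if every $\prec$-descent contains a $\prec'$-descent. In particular, $\mcegis_\prec=\cegis$ if and only if $\prec$ has no descent. The strongest orderings let one engine synthesize all recursive languages, and every countable partial order embeds into the hierarchy of powers.
\item The criterion for $\mcegis_\prec=\cegis$ is unchanged if engines and candidates must be total. It is also unchanged if, in addition, engines must terminate and the program spaces are indexed families.
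\item The strongest orderings strictly dominate $\hcegis$. All other orderings are incomparable with it.
\item The least counterexample above the history does allow synthesis beyond $\cegis$. It strictly dominates $\cegis$ if the verifier otherwise falls back on an arbitrary counterexample, and is incomparable with $\cegis$ if the verifier otherwise stays silent.
\end{enumerate}
Good mistakes therefore exist, and the known equality describes the lowest level of a hierarchy.

\section{Motivating Example}\label{sec-ex}

Consider the following programs on natural numbers, with parameter $\alpha\in\{1,2,\ldots,\infty\}$:
\[
T_\alpha:\qquad \mathit{if}\ (x=0\ \vee\ x\ge\alpha)\ \ op=1\ \ \mathit{else}\ \ op=0 .
\]
The engine sees inputs that the target accepts. A counterexample is an input accepted by the candidate and rejected by the target. For now, we want the engine to stop and announce the correct program.

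Arbitrary counterexamples do not suffice, and neither do least ones. On the target $T_\infty$ the engine must stop after finitely many counterexamples. If a finite $\alpha$ exceeds all of them, the same dialogue is valid for $T_\alpha$, and the announcement is wrong.

Now reverse the ordering, so that the verifier returns the largest counterexample if there is one and any counterexample otherwise. The engine proposes $T_1$. If there is no counterexample, then $\alpha=1$. If the counterexample is $k$, the engine proposes $T_{k+1}$. For finite $\alpha$ we have $k=\alpha-1$, so this proposal passes. For $\alpha=\infty$ it is refuted. Two queries determine the target.

The engine has found out whether a set of errors is finite. We will see that this ability accounts for everything that an ordering can add to synthesis in the limit.

\section{Related Work}

Gold~\cite{Gold} introduced identification in the limit. He showed that the family of all recursive languages cannot be identified, even with unbounded memory and a complete stream of positive and negative examples.

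The closest earlier work is by Jain and Kinber and by Jha and Seshia. Jain and Kinber studied learning from positive examples and counterexamples to conjectures, with unbounded memory~\cite{JK08} and with iterative learners, whose only memory is their conjecture~\cite{JK07}. For iterative learners they showed that least and arbitrary counterexamples have equal power, that bounded and arbitrary counterexamples are incomparable, and that every indexed family is learnable. They later added side information such as the largest example seen~\cite{JK11}. Jha and Seshia made the corresponding comparisons for synthesis~\cite{JS14}, and developed them for programs computing recursive languages under both memory regimes~\cite{JS17}. These equalities concern the numerical ordering. We know of no earlier classification of orderings by power.

Braverman et al.~\cite{BLMMN} study counterexample generators that include order-induced ones. They bound the number of rounds for finite classes, where identifiability is not at issue. Learning all recursive functions is known to be possible with a high oracle~\cite{AB} or with queries in a language containing addition and multiplication~\cite{GS}. Our strongest engine is related in spirit, but it is iterative and only submits total programs for verification.

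We reuse several ideas. Buffering examples while searching for a minimal counterexample comes from~\cite{JK07,JS14}. So does the use of self-describing languages together with finite languages carrying a flag. Accumulating verified candidates follows the treatment of indexed families in~\cite{JK07}. Our lower bound combines locking sequences~\cite{BB} with diagonalization in the style of Gold.

\section{Notation}\label{sec-not}

Fix an acceptable numbering $\varphi_0,\varphi_1,\ldots$ of the partial recursive functions and a computable pairing bijection $\langle\cdot,\cdot\rangle$. A \emph{program} is an index $p$, and its language is $L(p)=\{x:\varphi_p(x)=1\}$. We often name a program by its language when the construction is evident. $\REC$ is the set of recursive languages, and a \emph{family} is any subset of $\REC$. A family is \emph{indexed} if it has a uniformly decidable enumeration. From~\cite{Rogers} we use padding, the recursion theorem, and the $\Pi_2$-completeness of the set of total programs.

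An \emph{ordering} is a decidable, irreflexive, transitive relation $\prec$ on $\N$. An element $x\in E$ is \emph{minimal} in $E$ if no $y\in E$ has $y\prec x$. The words ``least'', ``larger'', ``above'' and ``below'' always refer to the numerical ordering.

A \emph{$\prec$-descent} is an infinite recursive set $\{d_0<d_1<\cdots\}$ with $d_0\succ d_1\succ\cdots$. Every infinite recursive subset of a descent is a descent. A computable sequence $c_0\succ c_1\succ\cdots$ has distinct terms, so it has a computable numerically increasing subsequence, whose range is a descent. Thus $\prec$ has a descent exactly when it has a computable infinite descending chain. Repeatedly searching for a predecessor also gives:
\begin{equation}\label{eq-desc}
\text{a nonempty r.e.\ set with no minimal element contains a descent.}
\end{equation}

\section{Definitions}

\begin{definition}
A \emph{trace} for $L$ is an infinite sequence $\tau$ over $\N\cup\{\#\}$ whose numerical entries, called \emph{examples}, are exactly the elements of $L$. The symbol $\#$ is a pause. We write $\tau[n]$ for $\tau(0),\ldots,\tau(n-1)$.
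\end{definition}

\begin{definition}
Let $L$ be the target, $p$ the candidate, and $E=L(p)\setminus L$. Let $m$ be the largest example seen so far, or $-1$ if there is none. The \emph{verifiers} are permitted the following answers.
\begin{itemize}
\item $\chk$ returns any element of $E$, or $\bot$ if $E=\emptyset$.
\item $\mchk_\prec$ returns any minimal element of $E$. If there is none, it answers as $\chk$.
\item $\hchk$ returns any element of $E$ below $m$, or $\bot$ if there is none.
\item $\achk$ returns the least element of $E$ above $m$, or $\bot$ if there is none.
\item $\achk^+$ returns the least element of $E$ above $m$. If there is none, it answers as $\chk$.
\end{itemize}
\end{definition}

\begin{definition}
An \emph{engine} consists of a program $p_0$ and a partial recursive function $F$. A \emph{run} on a trace $\tau$ for $L$ is given by
\[p_{n+1}=F(p_n,\tau(n),a_n),\]
where $a_n$ is a permitted answer for $p_n$ with history $\tau[n]$. The pair $(\tau(n),a_n)$ is a \emph{round}. The engine \emph{identifies} $L$ if every run on every trace for $L$ is defined at all steps and is eventually constant, with a value $p$ such that $L(p)=L$. It identifies a family if it identifies each member.
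\end{definition}

\begin{definition}
$\cegis$, $\mcegis_\prec$, $\hcegis$, $\acegis$ and $\acegis^+$ are the collections of families identified by some engine with the five respective verifiers.
\end{definition}

Note that $\chk$ is $\mchk$ for the empty ordering. A finite sequence of rounds is \emph{legal} for $L$ if its examples lie in $L$ and its answers are permitted. Its entries extend to a trace for $L$, so an engine that identifies $L$ is defined along it.

This is the iterative model of~\cite{JK07}, with recursive targets. The definitions in~\cite{JS14} are phrased for indexed families and total programs. The simulation there, however, stores auxiliary data and submits candidates outside the family. With those freedoms every indexed family is in $\cegis$~\cite{JK07}, which is why we compare verifiers on arbitrary families. We also treat the narrower conventions.

\begin{definition}
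An engine for a family is \emph{strict} if $F$ is total and all candidates in runs on members of the family are total. It is \emph{terminating} if in each such run it eventually announces, correctly, that its candidate is final.
\end{definition}

By padding, a candidate can carry finite data, including such an announcement, without changing its behavior. We therefore describe engines as procedures with two modes.
\begin{itemize}
\item While \emph{working}, the engine appends each trace entry to a queue and does a finite amount of computation per round. It \emph{queries} a program by making it the candidate. When it has no query, it proposes a total program for $\emptyset$.
\item While \emph{resting on $p$ with a test}, it keeps one padded copy of $p$ as its candidate and discards the entries that pass the test. An entry that fails is queued, and work resumes.
\end{itemize}
An engine that eventually rests forever on a program for the target has converged correctly.

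\section{Main Result}

We first classify the orderings, and then turn to the verifiers that depend on the history.

\subsection{Synthesis Using Minimal Counterexamples}

\begin{theorem}\label{thm-main}
For all orderings $\prec$ and $\prec'$,
\[
\mcegis_\prec\subseteq\mcegis_{\prec'}\iff\text{every $\prec$-descent contains a $\prec'$-descent.}
\]
Moreover:
\begin{enumerate}
\item[(a)] $\mcegis_\prec=\cegis$ if $\prec$ has no descent, and $\mcegis_\prec\supsetneq\cegis$ otherwise.
\item[(b)] $\REC\in\mcegis_\prec$ if and only if every infinite recursive set contains a $\prec$-descent. For the reversed numerical ordering $>$, one engine identifies $\REC$ using only total candidates.
\item[(c)] Every countable partial order embeds into the collections $\mcegis_\prec$ under inclusion, even with $\prec$ linear.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm-strict}
Part (a) remains true if only strict engines are admitted. It also remains true if only indexed families and strict terminating engines are admitted.
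\end{theorem}

The proofs use four lemmas. The first isolates the test from Section~\ref{sec-ex}. The second shows what a descent makes possible, the third simulates one ordering by another, and the fourth supplies the lower bounds.

Call a set \emph{$\prec$-falling} if it consists of the terms of an empty, finite or infinite sequence $c_0\succ c_1\succ\cdots$. Subsets of falling sets are falling.

\begin{lemma}\label{lem-test}
If $L(p)$ is $\prec$-falling, then at most two queries to $\mchk_\prec$ decide whether $L(p)\setminus L$ is infinite. The queries are total if $p$ is total.
\end{lemma}

\begin{proof}
Let $E=L(p)\setminus L$ and query $p$. The answer $\bot$ means $E=\emptyset$. On an answer $x$, query $L(p)\cap\{y:y\prec x\}$. If $E$ is finite, then $x$ is minimal in $E$ and the second answer is $\bot$. If $E$ is infinite, it contains a term later than $x$, so the second query is refuted.
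\end{proof}

\begin{lemma}\label{lem-all}
Let $D$ be a $\prec$-descent. With $\mchk_\prec$, one engine identifies every recursive $L$ with $\N\setminus L\subseteq D$, using only total candidates.
\end{lemma}

\begin{proof}
The engine first applies Lemma~\ref{lem-test} to $D$. If $\N\setminus L=D\setminus L$ is finite, it repeatedly queries $\N$ minus the counterexamples received so far. When the answer is $\bot$, this candidate is $L$, and the engine keeps it forever. Assume now that $\N\setminus L$ is infinite. The idea is to certify that a program is total before submitting it.

\smallskip\noindent\textbf{Certification.}
For a program $e$, define \emph{cut points} as follows. Put $s_0=0$. Let $s_{n+1}$ be the least $s>s_n$, if any, for which there is $y\in[s_n,s)$ such that $\varphi_e$ halts within $s$ steps on each of $0,\ldots,y$ and $\varphi_e(y)\ne1$. The cut points up to any $x$ can be found by bounded search. So from any $e$ we can compute total programs for the falling sets
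\[
H_e=\{x\in D:\text{the number of cut points}\le x\text{ is even}\},\qquad H'_e=D\setminus H_e .
\]
Call $e$ \emph{certified} if both $H_e\setminus L$ and $H'_e\setminus L$ are infinite. Lemma~\ref{lem-test} decides this.

If there are finitely many cut points, one of $H_e,H'_e$ is finite. So a certified $e$ has infinitely many cut points, and is therefore total. Conversely, let $e$ be total with $L(e)=L$. All cut points exist because $\N\setminus L$ is infinite. Each interval $[s_n,s_{n+1})$ contains an element of $\N\setminus L\subseteq D$, and these elements fall alternately in $H'_e$ and $H_e$. Hence $e$ is certified.

\smallskip\noindent\textbf{Update.}
Start with $U=\emptyset$ and treat $e=0,1,2,\ldots$ in turn. If $e$ is certified, query it, and on the answer $\bot$ replace $U$ by $U\cup L(e)$. In every case, then delete all entries in $U\cup\{\#\}$ from the queue, in one round. If the queue is empty, rest on $U$ with the test $x\in U\cup\{\#\}$. Move on to $e+1$ when the queue is nonempty.

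\smallskip\noindent\textbf{Correctness.}
The set $U$ only grows, is contained in $L$, and always has a total program. If the engine treats a total program for $L$, then $U=L$ and it rests forever. So in every run it eventually rests forever on some $U\subseteq L$. Every example lies in this $U$, and thus $U=L$.
\end{proof}

\begin{lemma}\label{lem-sim}
Let $\mathcal L\in\mcegis_\prec$. Suppose that for each $L\in\mathcal L$, if $\N\setminus L$ contains a $\prec$-descent, then it contains a $\prec'$-descent. Then $\mathcal L\in\mcegis_{\prec'}$.
\end{lemma}

\begin{proof}
Let $M=(p_0,F)$ identify $\mathcal L$ with $\mchk_\prec$. We build an engine $M'$ that uses $\mchk_{\prec'}$. It simulates $M$ for as long as it can find minimal counterexamples. If it cannot, it obtains a way to decide $\Pi_2$ statements and finishes the simulation with that. Throughout, ``minimal'' and ``permitted'' refer to $\prec$. Fix $L\in\mathcal L$ and a trace $\tau$ for $L$.

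For each $k$, enumerate $L(k)$ and keep an element if it is the first one or is a $\prec'$-predecessor of the last element kept. The kept elements form a $\prec'$-falling set $C_k$, which is r.e.\ uniformly in $k$. If $L(k)$ is a $\prec'$-descent, then $C_k$ is an infinite subset of it.

\smallskip\noindent\textbf{First phase.}
$M'$ stores the current candidate $p$ of $M$, initially $p_0$. To find an answer $a$ for $p$, it queries $p$. If it receives $\bot$, it sets $a=\bot$. Otherwise $E=L(p)\setminus L$ is nonempty, and $M'$ interleaves two searches.
\begin{itemize}
\item[(A)] Find $x$ such that $L(p)\cap\{x\}$ is refuted and $L(p)\cap\{y:y\prec x\}$ is not. This says exactly that $x$ is minimal in $E$.
\item[(B)] Find $k$ such that $C_k\setminus L$ is infinite, using Lemma~\ref{lem-test} for $\prec'$.
\end{itemize}
One of them succeeds. Indeed, $E$ is r.e.\ because $L$ is recursive. If (A) cannot succeed, then $E$ contains a $\prec$-descent by~\eqref{eq-desc}. So $\N\setminus L$ contains a $\prec'$-descent, and (B) succeeds.

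If (B) succeeds first, $M'$ enters the second phase. If (A) succeeds first, it sets $a=x$.

Having found $a$, in one round $M'$ removes entries $x$ from the front of the queue for as long as $F(p,x,a)=p$. If it meets an entry with $F(p,x,a)\ne p$, it removes that entry too, replaces $p$ by $F(p,x,a)$, and finds a new answer. If it empties the queue without a change, it rests on $p$ with the test $F(p,x,a)=p$.

Suppose the first phase never ends. Then every entry of $\tau$ is passed to $M$, in order and with a permitted answer. So $p$ stabilizes on a program for $L$. After the last change, $M'$ finds its answer, empties its queue and rests forever, as required.

\smallskip\noindent\textbf{Second phase: initialization.}
$M'$ saves the candidate $q$ that $M$ has reached, say after reading $\tau[n]$. It no longer has $\tau[n]$, but all later entries received so far are in the queue. It also has a set $C_k=\{c_0\succ' c_1\succ'\cdots\}$ with $C_k\setminus L$ infinite. The r.e.\ set
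\[\{c_i:\varphi_e\text{ halts on each of }0,\ldots,i\}\]
equals $C_k$ if $e$ is total, and is finite otherwise. By Lemma~\ref{lem-test}, $M'$ can now decide totality. Hence it can decide any $\Pi_2$ or $\Sigma_1$ statement of arithmetic. In particular, given $j$, it can compute a total program for
\[U_j=\bigcup\{L(e): e\le j,\ e\text{ is total},\ L(e)\subseteq L\}.\]
These sets increase with $j$, and $U_j=L$ for all large $j$.

\smallskip\noindent\textbf{Second phase: update.}
$M'$ works in stages $j=0,1,\ldots$. Stage $j$ begins by computing $U=U_j$. In every later round of the stage, $M'$ deletes the entries in $U\cup\{\#\}$ from the queue. If an entry remains, it abandons the stage and begins stage $j+1$.

Meanwhile it runs the loop below, one computation step or query per round. The loop uses a subroutine $\ans(p)$. This queries $p$ and returns $\bot$ if that is the answer. On a counterexample $c$, it interleaves search (A) with the following search.
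\begin{itemize}
\item[(C)] Find a finite $G\subseteq L$ such that $L(p)\setminus(U\cup G)$ has no minimal element.
\end{itemize}
Here $G\subseteq L$ is checked by a query, and the other condition is $\Pi_2$. The subroutine returns $x$ if (A) finds $x$ first, and returns $c$ if (C) succeeds first.

Let $u_i=i$ for $i\in U$, and $u_i=\#$ otherwise. Starting from $p=q$, do the following for $i=0,1,2,\ldots$.
\begin{enumerate}
\item Replace $p$ by $F(p,u_i,\ans(p))$.
\item Set $a=\ans(p)$. Decide the $\Sigma_1$ statement that, for some $x\in U\cup\{\#\}$, the value $F(p,x,a)$ is defined and differs from $p$.
\item If it is true, find such an $x$ and replace $p$ by $F(p,x,a)$. If it is false, leave the loop and rest on $p$ with the test $x\in U\cup\{\#\}$. A failed test starts stage $j+1$.
\end{enumerate}

\smallskip\noindent\textbf{Progress.}
A stage with $U_j=L$ is never abandoned, so there is a last stage. Let $U$ be its set. Every example from $\tau(n)$ onward lies in $U$. Therefore
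\begin{equation}\label{eq-cover}
L=U\cup\{\text{examples in }\tau[n]\},
\end{equation}
and $L\setminus U$ is finite.

We claim that in this stage $\ans(p)$ always halts with a permitted answer. Let $E=L(p)\setminus L$ be nonempty. If $E$ has a minimal element, (A) can succeed. If it has none, (C) can succeed with $G=L\setminus U$. An answer from (A) is clearly permitted. Suppose (C) succeeds, and put $E'=L(p)\setminus(U\cup G)$. Then $E\subseteq E'$ and $E'\setminus E$ is finite. Each $x\in E$ starts an infinite descending chain in $E'$, and almost all terms of that chain lie in $E$. By transitivity, $x$ is not minimal in $E$. So $E$ has no minimal element, and $c$ is permitted.

\smallskip\noindent\textbf{Correctness.}
By the claim, the rounds simulated in the last stage form a legal continuation of the run of $M$ on $\tau[n]$. In particular, step 1 always halts. Suppose the loop never ended. By~\eqref{eq-cover} and step 1, $M$ would read a full trace for $L$. By step 3, it would change its candidate infinitely often. This is impossible.

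So the loop ends, with some $p$ and $a$. For every $x\in U\cup\{\#\}$, the value $F(p,x,a)$ is defined by legality, and hence equals $p$. Continuing with the entries $u_0,u_1,\ldots$ and the constant answer $a$ gives a run of $M$ on a trace for $L$ that stays at $p$. Thus $L(p)=L$, and $M'$ rests on $p$ forever.
\end{proof}

For the lower bounds, fix disjoint recursive sets $B$ and $D$, with $D=\{d_0<d_1<\cdots\}$ infinite. Divide $D$ into \emph{data} $[e,x]=d_{4\langle e,x\rangle}$, \emph{flags} $d_{4i+2}$ and \emph{gaps} $d_{2i+1}$. For $Y\subseteq\N$, put
\[
S(e,Y)=B\cup\{[e,x]:x\in Y\},\qquad
\mathcal S=\{S(e,L(e)):e\text{ is total and }0\in L(e)\}.
\]
Below, $X$ ranges over finite sets containing $0$, and $f$ ranges over flags. Let each flag computably \emph{name} a pair $(e,X)$, so that every pair has infinitely many names. Write $f>(e,X)$ if $f>[e,x]$ for all $x\in X$. Define three families:
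\begin{align*}
\K_1&=\mathcal S\cup\{S(e,X):e\text{ is not total}\},\\
\K_2&=\mathcal S\cup\{S(e,X)\cup\{f\},\ S(e,X)\cup\{f,[e,z]\}: f\text{ names }(e,X),\ [e,z]>f>(e,X)\},\\
\K_3&=\mathcal S\cup\{S(e,X)\cup\{f\}:f>(e,X)\}.
\end{align*}

\begin{lemma}\label{lem-diag}
For all such $B$ and $D$, we have $\K_1,\K_2\notin\cegis$ and $\K_3\notin\acegis$.
\end{lemma}

\begin{proof}
Suppose $M=(p_0,F)$ identifies one of these families with the corresponding verifier. Then $M$ identifies $\mathcal S$. We first find a candidate at which $M$ ignores almost all data $[e,z]$, and then hide one example there.

\smallskip\noindent\textbf{Transcripts.}
A \emph{transcript} is a finite sequence $t$ of rounds $(x_i,a_i)$, $i<n$, such that each $p_{i+1}=F(p_i,x_i,a_i)$ is defined and each $a_i\ne\bot$ lies in $L(p_i)$. For $\achk$, each $a_i\neq\bot$ must also exceed $m_i$, the largest example before round $i$ (or $-1$). The transcripts form a nonempty r.e.\ set $\{t_0,t_1,\ldots\}$.

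For $\chk$, let $V_i=L(p_i)$ if $a_i=\bot$, and $V_i=\emptyset$ otherwise. For $\achk$, let $V_i=\{x\in L(p_i):m_i<x<a_i\}$, reading $\bot$ as $\infty$. Then $t$ is legal for $L$ exactly when $L$ contains its examples and all the $V_i$, and contains none of its counterexamples. So legality is preserved if we enlarge $L$ by numbers that are not counterexamples in $t$.

The following sets are r.e.\ uniformly in $t$:
\begin{align*}
I_t&=\{\text{examples in }t\}\cup\textstyle\bigcup_{i<n}V_i\cup L(p_n),\\
O_t&=\{\text{counterexamples in }t\}\cup\{x\in\N:F(p_n,x,\bot)\text{ is defined and differs from }p_n\}.
\end{align*}
Say that $t$ \emph{settles} $L$ if $I_t\subseteq L$ and $O_t\cap L=\emptyset$. Every language identified by $M$ is settled by some transcript. To get one, use a trace that repeats each example infinitely often, and cut a run on it after convergence.

\smallskip\noindent\textbf{Diagonalization.}
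Identify sets with their characteristic sequences. Given $e$, we construct binary strings $\rho_i$, starting from $\rho_0=1$. At step $i$, search for a proper extension $\rho_{i+1}$ of $\rho_i$ and a number $w$ such that either
\begin{itemize}
\item $w\in I_{t_i}$, and $w\notin S(e,Y)$ for all $Y$ extending $\rho_{i+1}$; or
\item $w\in O_{t_i}$, and $w\in S(e,Y)$ for all $Y$ extending $\rho_{i+1}$.
\end{itemize}
Membership of $w$ in $S(e,Y)$ depends computably on at most one bit of $Y$, so the search is effective. By the recursion theorem, choose $e$ such that $\varphi_e$ is the union of the strings constructed for $e$.

If every step ends, then $S(e,L(e))\in\mathcal S$ is settled by no transcript, a contradiction. So some step $i$ never ends, and $e$ is not total. Since that search fails, $t=t_i$ settles $S(e,Y)$ for \emph{every} $Y$ extending $\rho_i$. Let $X=\{x:\rho_i(x)=1\}$, let $S=S(e,X)$, and let $p$ be the last candidate of $t$. Taking $Y=X$ shows that $t$ is legal for $S$ and $L(p)\subseteq S$. Taking $Y=X\cup\{z\}$ shows that
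\begin{equation}\label{eq-ignore}
F(p,[e,z],\bot)\text{ equals $p$ or is undefined, for every }z\ge|\rho_i| .
\end{equation}

\smallskip\noindent\textbf{Case 1: $\K_1$ or $\K_2$.}
For $\K_1$, put $L=S$. For $\K_2$, put $L=S\cup\{f\}$, where $f>(e,X)$ names $(e,X)$ and is not a counterexample in $t$. Then $L$ is in the family, and $t$ extends to a run on $L$. This run converges correctly, so it contains finitely many counterexamples. Choose $z\ge|\rho_i|$ with $[e,z]$ above all of them, and above $f$ in the case of $\K_2$. Then $L'=L\cup\{[e,z]\}$ is a different member of the family.

Insert the round $([e,z],\bot)$ just after $t$. The entries now form a trace for $L'$, and the sequence up to the inserted round is legal for $L'$. So $F$ is defined there, and by~\eqref{eq-ignore} the candidate stays at $p$. All later answers remain permitted for $L'$. Hence $M$ converges to a program for $L$ on the target $L'$, a contradiction.

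\smallskip\noindent\textbf{Case 2: $\K_3$.}
Choose $z\ge|\rho_i|$ with $[e,z]$ above all counterexamples in $t$, and choose $f>(e,X\cup\{z\})$. Both $L=S\cup\{f\}$ and $L'=L\cup\{[e,z]\}$ lie in $\K_3$. Continue $t$ by $(f,\bot)$ for $L$, and by $([e,z],\bot),(f,\bot)$ for $L'$. Both sequences are legal, and by~\eqref{eq-ignore} they reach the same candidate.

Now append the same trace for $L$ to both. From here on the two histories have the same maximum, which is at least $f$. Since $L$ and $L'$ agree above $f$, $\achk$ gives the same answers in both runs. The runs have the same limit although $L\ne L'$, a contradiction.
\end{proof}

Take $B=\N\setminus D$, so that every member of $\K_2$ has its complement inside $D$. If $D$ contains no descent of an ordering, Lemma~\ref{lem-sim} lets us replace that ordering by the empty one on $\K_2$. With Lemma~\ref{lem-diag}, this gives, for every ordering $\prec$:
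\begin{equation}\label{eq-lower}
\text{if $D$ contains no $\prec$-descent and $B=\N\setminus D$, then }\K_2\notin\mcegis_\prec .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
If every $\prec$-descent contains a $\prec'$-descent, the inclusion follows from Lemma~\ref{lem-sim}. Otherwise, let $D$ be a $\prec$-descent containing no $\prec'$-descent, and let $B=\N\setminus D$. Then $\K_2\in\mcegis_\prec$ by Lemma~\ref{lem-all}, and $\K_2\notin\mcegis_{\prec'}$ by~\eqref{eq-lower}.

(a) Compare $\prec$ with the empty ordering, which has no descent.

(b) The descents of $>$ are exactly the infinite recursive sets. Lemma~\ref{lem-all} with $D=\N$ gives the engine for $\REC$, so $\mcegis_>$ contains every family. Now compare $>$ with $\prec$.

(c) For recursive $A$, let $\prec_A$ compare numbers by a cost, which is $-x-1$ for $x\in A$ and $x$ for $x\notin A$. Every infinite recursive subset of $A$ is a $\prec_A$-descent. Every $\prec_A$-descent lies in $A$, except possibly for its first element. Hence $\mcegis_{\prec_A}\subseteq\mcegis_{\prec_{A'}}$ if and only if $A\setminus A'$ is finite. The recursive sets modulo finite sets form a countable atomless Boolean algebra, and every countable partial order embeds into that algebra.
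\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-strict}]
An engine for $\chk$ works unchanged with $\mchk_\prec$. If $\prec$ has no descent, the converse simulation needs only the first phase of Lemma~\ref{lem-sim}, with search (A) alone. Its queries are candidates of $M$ intersected with recursive sets. Each round involves only bookkeeping and finitely many calls to $F$. So it is strict if $M$ is strict, and it can repeat any announcement made by $M$.

Now let $\prec$ have a descent $\{d_0<d_1<\cdots\}$. Replace each number $k$ by $d_k$ in Section~\ref{sec-ex}. This gives an indexed family that has a strict terminating engine with $\mchk_\prec$ and no terminating engine with $\chk$.

For strict engines that need not terminate, split the descent into infinite recursive sets $D$ and $\{c_0<c_1<\cdots\}$. Form $\K_1$ from this $D$ and $B=\emptyset$. By Lemma~\ref{lem-diag}, $\K_1\notin\cegis$. With $\mchk_\prec$, an engine reads $e$ off its first example. Let $\ell(s)$ be the largest $n\le s$ such that $\varphi_e$ halts within $s$ steps on all inputs below $n$. The set $\{c_s:\ell(s+1)>\ell(s)\}$ is falling, recursive uniformly in $e$, and disjoint from the target. It is infinite exactly when $e$ is total, so Lemma~\ref{lem-test} decides whether $e$ is total.

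If so, the engine keeps a total program for $S(e,L(e))$ forever. If not, the target is finite, and the engine proposes the set of all examples seen. All candidates are total. The update function performs no unbounded search, so it can be taken total.
\end{proof}

The lexicographic ordering of $\N^k$ is a well-ordering, so it has exactly the power of $\cegis$. The alphabetical ordering of $\{a,b\}^*$, with strings numbered in order of length, has the descent $b\succ ab\succ aab\succ\cdots$, but has no descent inside $a^*$. Its power is therefore strictly between $\cegis$ and $\mcegis_>$. Well-foundedness is not the right criterion in general. Tennenbaum's decidable ordering of type $\omega+\omega^*$ has no computable infinite descending chain (see~\cite{Rosenstein}), so it adds nothing.

\subsection{Synthesis Using History Bounded Counterexamples}

We next extend the incomparability of $\hcegis$ and $\cegis$ to every ordering for which it can hold.

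\begin{theorem}\label{thm-h}
If $\REC\in\mcegis_\prec$, then $\hcegis\subsetneq\mcegis_\prec$. For every other ordering, $\hcegis$ and $\mcegis_\prec$ are incomparable.
\end{theorem}

\begin{proof}
We first recall why $\cegis\not\subseteq\hcegis$, using the standard family consisting of $\N$ and all intervals $[0,n]$ \cite{Gold,JK08}. With $\chk$, query $\N$. If it is refuted, keep proposing $[0,m]$ for the largest example $m$. On the other hand, $\hchk$ always answers $\bot$ on this family. An engine that converges to a program for $\N$ on $0,\#,1,\#,\ldots$ keeps that program if all entries after a sufficiently late point are replaced by $\#$. It then fails on an interval. Hence $\mcegis_\prec\not\subseteq\hcegis$ for every $\prec$, and the first statement follows.

Suppose $\REC\notin\mcegis_\prec$. By Theorem~\ref{thm-main}(b), some infinite recursive $D$ contains no descent. Shrinking $D$, we may assume that $B=\N\setminus D$ is infinite. By~\eqref{eq-lower}, it suffices to show $\K_2\in\hcegis$.

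The engine starts with the following \emph{opening}. It proposes $B$ until a datum $[e,x]$ arrives, and then a fixed program for $S(e,L(e))$. This is correct on $\mathcal S$. The opening ends as soon as a flag arrives, which happens on every other target.

From the flag onward, the engine queues all entries. It queries singletons $\{g\}$, where each $g$ is a gap above the previous gap and above all queued examples. No gap is in the target $L$, so the answer is $\bot$ exactly when $g$ exceeds the whole history. Only finitely many examples were discarded, so this eventually happens. At that point $g$ bounds all discarded examples.

Since $B\subseteq L$ is infinite, an example above $g$ eventually arrives. After that, singleton queries decide membership in $L$ for every number below $g$. Together with the queue, this recovers all elements of $L\cap D$ seen so far. The engine proposes the union of $B$ and the known elements of $L\cap D$, adding new ones as they arrive. As $L\cap D$ is finite, it converges to $L$.
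\end{proof}

\subsection{Synthesis Using Counterexamples Above the History}

The question in~\cite[Section~7]{JS14} does not specify what the verifier does when no counterexample exceeds the history. We answer it for both $\achk$ and $\achk^+$.

\begin{theorem}\label{thm-a}
$\acegis$ and $\cegis$ are incomparable, while $\cegis\subsetneq\acegis^+$.
\end{theorem}

\begin{proof}
Every answer of $\achk^+$ is permitted for $\chk$, so $\cegis\subseteq\acegis^+$. Take $B=\emptyset$ and $D=\N$. The gaps are then the odd numbers, and all examples are even. By Lemma~\ref{lem-diag}, it suffices to show $\K_2\in\acegis\cap\acegis^+$ and $\K_3\in\cegis$. Both engines use the opening from Theorem~\ref{thm-h} until a flag $f$ arrives.

For $\K_2$, the flag names $(e,X)$. The target is $S(e,X)\cup\{f\}$ with at most one further element, which is above $f$. The engine queries the odd numbers. Either verifier returns $m+1$, where $m\ge f$ is the largest example so far. If the further element has already appeared, it is $m$. So the engine proposes $S(e,X)\cup\{f,m\}$ and adds any new example that arrives.

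For $\K_3$, the target lies in $[0,f]$, and finitely many singleton queries to $\chk$ determine it.
\end{proof}

\section{Discussion and Conclusion}

The power of minimal counterexamples depends only on which recursive sets contain a descent. With no descents, minimality can be simulated by ordinary verification. With descents inside every infinite recursive set, all recursive languages can be synthesized. As in earlier work, the verifiers are oracles, so these results measure the information in their answers and not the cost of producing them. Two questions remain.
\begin{itemize}
\item Total candidates: Lemma~\ref{lem-all} and Theorem~\ref{thm-strict} use only total candidates, but Lemma~\ref{lem-sim} may query partial programs. We have not determined the full order of powers when all candidates must be total.
\item Speed of convergence: our simulations use unbounded searches. How many counterexamples does it take to simulate one ordering by another of equal power?
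\end{itemize}

\end{document}
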